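# Breaking ties without a lottery

Claude

*Autonomous unpublished manuscript*

## Abstract

Tie-breaker designs gain statistical efficiency by holding a lottery among subjects near a cutoff. We ask how well a deterministic rule can do instead, when there are $d$ assignment variables and raising any of them must never cost a subject the treatment. We take the variables to be Gaussian with nonnegative correlations. The answers depend on an effective number $D\in[1,d]$ of them.

In a linear model with independent variables, breaking ties by the midrange comes within $2\log(2d)/d$ of the best efficiency available at the same short term gain. That order cannot be improved in general. Measured by Lipschitz functions, the best monotone rule imitates a three-level tie-breaker with a fixed window to within an error of exact order $D^{-1/4}$. For a suitable logistic sliding scale the exact order is $D^{-1/2}$.

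For Lipschitz regression functions, with half of $N$ subjects treated on average, monotone rules attain the optimal tradeoff between gain and minimax risk for the average treatment effect, up to universal constants, whenever $N\le D$. Their risk never falls below a constant times $1/D$. When the variables are independent and the gain depends on just one of them, giving up a fraction $\epsilon$ of the gain leaves a limiting risk of exact order $\min\{1,\log^2(e/\epsilon)/d\}$.

## 1 Introduction

A scholarship committee usually sees many scores for each applicant, and a loyalty program has many measures of each customer. Either one may want to learn the effect of its awards and yet be unwilling to make them by lot. It may insist that identical records get identical decisions, and that a subject who is at least as good on every score is treated whenever a weaker one is. We call an allocation with these two properties a monotone rule.

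With one assignment variable, a monotone rule is a regression discontinuity design (RDD). For a Gaussian variable and a two-line model, the RDD has $\pi/(\pi-2)\doteq2.75$ times the variance of a randomized controlled trial (RCT) (Goldberger, 1972). Owen and Varian (2020) show how a tie-breaker design, which randomizes in a window around the cutoff, recovers that efficiency at a cost in short term gain. They also note that there may be several assignment variables. In that case there are many monotone rules. We determine how far their tradeoff can be reproduced with no randomization at all.

Later work on tie-breakers leaves this question open. Li and Owen (2023) find optimal designs for one variable, including designs whose treatment probability must be monotone. Kluger and Owen (2023) study local linear regression. Morrison and Owen (2024) allow many variables and find, for Gaussian data, that the penalty for thresholding a linear score is the same in every dimension. Without monotonicity, optimal allocations can be deterministic (Metelkina and Pronzato, 2017).

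Work on RDDs with several scores takes the rule as given and estimates effects along its boundary; see Papay et al. (2011), Reardon and Robinson (2012) and Narita and Yata (2021). Here we choose the rule, and the target is an effect over the whole population. Our use of Lipschitz classes follows Kallus (2018) and Armstrong and Kolesár (2021).

Our tools come from the study of monotone Boolean functions. Proposition 2(b) applies a Gaussian form of the theorem of Kahn et al. (1988), due to Keller et al. (2012) and Cordero-Erausquin and Ledoux (2012). Our main construction is a continuous relative of the random monotone sets of Talagrand (1996), whose noise sensitivity was studied by Mossel and O'Donnell (2003). It uses a Poisson representation familiar from extreme value theory (de Haan, 1984). The smoothing step in Section 5 is that of Ledoux (1994).

Section 2 defines the effective number $D$ of assignment variables. Section 3 shows that, for a linear model in $d$ independent variables, a simple monotone rule reduces the factor $2.75$ to $1+O(\log(d)/d)$. Section 4 builds a monotone score that acts like a lottery number. Section 5 uses it to imitate any monotone design, and proves matching lower bounds. Sliding scales, which offered Owen and Varian little benefit, can be much easier to imitate than three-level designs. Section 6 covers polynomial models. Section 7 drops parametric assumptions and shows that a monotone rule can replace the lottery for about $D$ subjects. Section 8 discusses the limits of these results.

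The question has an old precedent. Student (1938) argued, against Fisher, that balanced systematic layouts of field plots were preferable to random ones. He was free to interleave the treatments. Monotonicity forbids that in one dimension, but in high dimensions a good deal of interleaving is again possible.

## 2 Setup

Subjects have IID assignment vectors $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is a known nonsingular $d\times d$ correlation matrix with nonnegative entries. The treatment is $z\in\{-1,1\}$ and a design is a function $p(x)=\Pr(z=1\mid x)$. A design is *balanced* if $\mathbb E(z)=0$ and *monotone* if $p$ is nondecreasing in each coordinate. A *monotone rule* is a monotone design of the form $p=1_A$.

The short term benefit of treatment is proportional to a score $s=\theta^{\mathsf T}x$, where $\theta\ge0$ componentwise and $\theta^{\mathsf T}\Sigma\theta=1$. The gain of a design is $g=\mathbb E(zs)$. The RDD $z=\operatorname{sign}(s)$ has the largest gain, $g_0=\sqrt{2/\pi}$, and we call $1-g/g_0$ the *cost* of a design. The three-level tie-breaker with window $\tau$ has $p=1/2$ for $|s|<\tau$ and follows the RDD elsewhere. Taking $\tau=\infty$ gives the RCT.

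Let $w$ minimize $w^{\mathsf T}\Sigma w$ subject to $w\ge0$ and $\sum_jw_j=1$. Define
$$D=\frac1{w^{\mathsf T}\Sigma w},\qquad v=D\Sigma w,\qquad \ell(x)=\sqrt D\,w^{\mathsf T}x .$$
Then $1\le D\le d$ and $\ell\sim\mathcal N(0,1)$. Independent variables have $D=d$. A common correlation $\rho$ gives $D=d/(1+(d-1)\rho)$.

Distances and Lipschitz constants refer to $\|y\|=(y^{\mathsf T}\Sigma^{-1}y)^{1/2}$, and correspondingly $|\nabla f|=(\nabla f^{\mathsf T}\Sigma\nabla f)^{1/2}$. In this geometry $x$ is a standard Gaussian vector, $\|v\|=\sqrt D$, and $\ell$ is the coordinate of $x$ along $v$. Optimality of $w$ gives $v_j\ge1$ for all $j$. Because $|y_j|\le\|y\|$, every monotone rule satisfies
$$\operatorname{dist}(x,A)<t\quad\Longrightarrow\quad x+tv\in A.\tag{1}$$

Let $\mathcal F$ be the class of $1$-Lipschitz functions with $|\mathbb Ef|\le1$, and put
$$\|h\|_*=\sup_{f\in\mathcal F}|\mathbb E(hf)|.$$
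We write $\|\cdot\|_r$ for $L^r$ norms, and $\varphi$ and $\Phi$ for the $\mathcal N(0,1)$ density and distribution function. The logistic function is $\Lambda(u)=1/(1+e^{-u})$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

We use some standard Gaussian facts; see Bakry et al. (2014). A $K$-Lipschitz function has $\mathbb Ee^{u(f-\mathbb Ef)}\le e^{u^2K^2/2}$. Hence $\|f\|_2^2\le2$ and $\|f\|_4\le C$ on $\mathcal F$. For an independent copy $x'$ of $x$, let
$$P_tf(x)=\mathbb E\bigl(f(e^{-t}x+\sqrt{1-e^{-2t}}\,x')\mid x\bigr).$$
The operator $P_t$ is self-adjoint, preserves monotonicity, and multiplies the degree $n$ Hermite component of $f$ by $e^{-nt}$. For $r\ge1$,
$$\|f-P_tf\|_r\le\sqrt{2rt}\,\bigl\||\nabla f|\bigr\|_r\qquad\text{and}\qquad|\nabla P_tf|\le\frac{\|f\|_\infty}{\sqrt{2t}}.\tag{2}$$
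The first bound comes from integrating along $x\cos u+x'\sin u$ for $0\le u\le\arccos(e^{-t})\le\sqrt{2t}$. At each point of that path, position and velocity are independent.

## 3 Efficiency in the linear model

Following Section 8 of Owen and Varian (2020), suppose that
$$\mathbb E(Y\mid x,z)=F^{\mathsf T}\beta+zF^{\mathsf T}\gamma,\qquad\operatorname{Var}(Y\mid x,z)=1,$$
for features with $\mathbb E(FF^{\mathsf T})=I$. The large sample value of $N\operatorname{Var}(\hat\gamma)$ is $(I-B^2)^{-1}$, where $B=\mathbb E(zFF^{\mathsf T})$. Let $\operatorname{eff}$ be the smallest eigenvalue of $I-B^2$. It is the worst efficiency, relative to the RCT, over all linear combinations of $\gamma$.

In this section $F=(1,\Sigma^{-1/2}x)$. Put $\alpha=\mathbb E(z\Sigma^{-1/2}x)$, with Euclidean length $|\alpha|\ge|g|$. For a balanced design the upper left entry of $B^2$ is $|\alpha|^2$, so
$$\operatorname{eff}\le1-|\alpha|^2\le1-g^2.\tag{3}$$
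The same bounds hold for the efficiency of the estimated average effect alone.

If $\mathbb E(z\mid x)$ is odd, then $\alpha$ fills the only nonzero blocks of $B$, and the first inequality is an equality. The three-level tie-breaker makes both of them equalities. Thus $1-g^2$ is the optimal tradeoff.

Now let $\Sigma=I$. Inside the window $|s|<\tau$, we replace the coin toss by the sign of the midrange,
$$\zeta(x)=\operatorname{sign}\bigl(\max_jx_j+\min_jx_j\bigr).$$
A borderline subject is treated when their best score is further above average than their worst score is below it. This gives a monotone rule that is odd almost everywhere, and so balanced. Let $m_d=\mathbb E\max_j|x_j|\le\sqrt{2\log(2d)}$.

**Proposition 1.** *Let $\Sigma=I$. For every $\theta$ and every $\tau\in[0,\infty]$, the midrange rule has*
$$\operatorname{eff}\ge1-g^2-m_d^2/d.$$
*As $\tau$ varies, $g$ takes every value in $[m_d/\sqrt d,\,g_0]$. If the components of $\theta$ are equal, then $B$ is exactly that of the three-level tie-breaker with the same gain.*

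*Proof.* The variable $\zeta$ is the sign of the coordinate with largest absolute value, so $\mathbb E(\zeta x_j)=m_d/d$. The gain is continuous in $\tau$. It equals $g_0$ at $\tau=0$ and is at most $m_d/\sqrt d$ at $\tau=\infty$.

Subjects outside the window contribute a multiple of $\theta$ to $\alpha$. For the rest, approximate $\zeta$ by $\zeta_n=P_{1/n}\zeta$, and approximate the window indicator by smooth functions $\chi_n(s)\in[0,1]$. Integration by parts gives
$$\mathbb E(\chi_n\zeta_nx)=\theta\,\mathbb E(\chi_n'\zeta_n)+\mathbb E(\chi_n\nabla\zeta_n).$$
By monotonicity, $0\le\mathbb E(\chi_n\partial_j\zeta_n)\le\mathbb E(\partial_j\zeta_n)\le m_d/d$. In the limit, the part of $\alpha$ orthogonal to $\theta$ has squared length at most $m_d^2/d$. For equal weights it vanishes by symmetry, leaving $\alpha=g\theta$. ∎

At $\tau=\infty$ the rule is an RDD on the midrange, with efficiency $1-m_d^2/d$. For $d=10$ we have $m_d\doteq1.88$, and the factor $2.75$ becomes about $1.55$. The next result limits any further improvement.

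**Proposition 2.** *Consider any balanced monotone rule.*

*(a) It has $\operatorname{eff}\le1-2/(\pi D)$.*

*(b) If $\Sigma=I$, $s=x_1$, $d\ge2$ and the cost is $\epsilon$, then $\operatorname{eff}\le1-g^2-c\,\epsilon^2\log(d)/d$.*

*Proof.* By (1) and the Gaussian isoperimetric inequality, $\Pr(x+tv\in A)\ge\Phi(t)$ for $t\ge0$, with equality at $t=0$. Differentiating there gives $\sqrt D\,\mathbb E(1_A\ell)\ge\varphi(0)$. So $|\alpha|\ge\mathbb E(z\ell)\ge g_0/\sqrt D$, and (a) follows from (3).

For (b), write $x=(x_1,y)$. The rule treats when $x_1$ exceeds some threshold $h(y)\in[-\infty,\infty]$. The function $G=\mathbb E(z\mid y)=1-2\Phi(h)$ is monotone with mean zero. The ratio $(\varphi(0)-\varphi(h))/(1-2\Phi(h))^2$ is bounded, so
$$g_0\epsilon=2\,\mathbb E(\varphi(0)-\varphi(h))\le C\operatorname{Var}(G).$$

Theorem 6 of Cordero-Erausquin and Ledoux (2012) states that a smooth function $|f|\le1$ of independent standard Gaussians satisfies
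$$\operatorname{Var}(f)\le C\sum_j\frac{b_j(1+b_j)}{(1+\log^+(1/b_j))^{1/2}},\qquad b_j=\|\partial_jf\|_1.$$
Apply it to $P_tG$, for which $b_j=e^{-t}\alpha_j$ by monotonicity, and let $t\to0$. If $\alpha_j\le d^{-1/4}$ for all $j\ge2$, then
$$\epsilon\le\frac C{\sqrt{\log d}}\sum_{j\ge2}\alpha_j\le C\Bigl(\frac{d\,(|\alpha|^2-g^2)}{\log d}\Bigr)^{1/2}.$$
Otherwise $|\alpha|^2-g^2\ge d^{-1/2}\ge\log(d)/d$. In either case (3) gives (b). ∎

## 4 A benchmark score

The midrange balances linear functions of $x$. To balance all Lipschitz functions at the best rate we need a rougher score. We draw a ranked list of benchmark profiles, and we score a subject by the best ranked benchmark that they meet or exceed in every coordinate. Drawing the list at random is only a way to prove that a good list exists. Each rule below uses one fixed realization, and its guarantee holds for all regression functions in the stated class at once.

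For $\kappa>0$ let $a=\kappa\sqrt D\,w/2$. Coordinates with $a_j=0$ are ignored in this construction. Take a Poisson process of pairs $(y,u)$, with profile $y$ and rank $u>0$, having intensity
$$\prod_ja_je^{a_jy_j}\,\mathrm dy\,\mathrm du.$$
Let $U(x)$ be the smallest rank among points with $y\le x$. It has the exponential distribution with rate $e^{a^{\mathsf T}x}$, and it is nonincreasing in $x$. Comparison with integer points shows that, almost surely, $0<U(x)<\infty$ for all $x$.

With an independent copy $U'$, define
$$T(x)=\log U'(-x)-\log U(x).$$
Every realization of $T$ is monotone. The log ratio of two independent standard exponentials is logistic, and $2a^{\mathsf T}x=\kappa\ell(x)$. Using a subscript $T$ for averages over the lists, we get
$$\Pr\nolimits_T\bigl(T(x)>\lambda\bigr)=\Lambda(\kappa\ell(x)-\lambda).$$
So $T$ is a linear trend plus logistic noise. We show next that the noise decorrelates very quickly.

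**Proposition 3.** *Let $0<\kappa\le\sqrt D/4$. For nonrandom measurable functions $b\in L^4$ and $\lambda:\mathbb R^d\to[-\infty,\infty]$, put*
$$H(x)=b(x)\bigl(1\{T(x)>\lambda(x)\}-\Lambda(\kappa\ell(x)-\lambda(x))\bigr).$$
*Then for $0\le t\le1/2$,*
$$\mathbb E_T\|P_tH\|_2^2\le2\|b\|_4^2\,e^{-\kappa\sqrt{Dt}/10},\tag{4}$$
$$\mathbb E_T\|P_tH\|_*^2\le\frac{C\|b\|_4^2}{\kappa^2D}\,e^{-\kappa\sqrt{Dt}/20}.\tag{5}$$

*Proof.* Fix $x$ and $x'$, and let $J$ and $J'$ be the corresponding indicators in $H$. We first show that
$$|\operatorname{Cov}_T(J,J')|\le K(x,x')\equiv e^{-a^{\mathsf T}(x-x')_+}+e^{-a^{\mathsf T}(x'-x)_+},$$
where positive parts are taken componentwise. This is trivial if either exponent is zero, so suppose that neither is.

Call a point of the first list shared if its profile lies below both $x$ and $x'$. Call a point of the second list shared if its profile lies below both $-x$ and $-x'$. Given the shared points $\mathcal S$, the indicators $J$ and $J'$ are independent.

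Let $\tilde J$ be $J$ recomputed without the shared points. It is independent of $\mathcal S$. It differs from $J$ only if a shared point attains $U(x)$ or $U'(-x)$, and the probabilities of those two events are the two terms of $K$. Therefore
$$\operatorname{Var}_T\bigl(\mathbb E_T(J\mid\mathcal S)\bigr)\le\mathbb E_T(J-\tilde J)^2\le K.$$
The same holds for $J'$, and Cauchy–Schwarz gives the covariance bound.

Now let $t\le1$, and let $x,x'$ be jointly Gaussian, each $\mathcal N(0,\Sigma)$, with cross covariance $e^{-2t}\Sigma$. Then $x-x'=\sigma\xi$, where $\xi\sim\mathcal N(0,\Sigma)$ and $\sigma^2=2(1-e^{-2t})\in[t,2]$. Writing $S=a^{\mathsf T}\xi_+$,
$$\mathbb E_T\|P_tH\|_2^2=\mathbb E\bigl(b(x)b(x')\operatorname{Cov}_T(J,J')\bigr)\le2\|b\|_4^2\bigl(\mathbb Ee^{-2\sigma S}\bigr)^{1/2}.$$
The mean of $S$ is $\kappa\sqrt{D/(8\pi)}$. Its gradient lies between $0$ and $a$, and $\Sigma$ has nonnegative entries, so its Lipschitz constant is at most $(a^{\mathsf T}\Sigma a)^{1/2}=\kappa/2$. Hence
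$$\bigl(\mathbb Ee^{-2\sigma S}\bigr)^{1/2}\le\exp\Bigl(-\frac{\sigma\kappa\sqrt D}{\sqrt{8\pi}}+\frac{\sigma^2\kappa^2}4\Bigr)\le e^{-\sigma\kappa\sqrt D/10}.$$
This proves (4), in fact for all $t\le1$.

For $f\in\mathcal F$ with Hermite components $f_n$, we have $\sum_n(1+n)\|f_n\|_2^2=\mathbb Ef^2+\mathbb E|\nabla f|^2\le3$. So for any $G\in L^2$,
$$\|G\|_*^2\le3\sum_{n\ge0}\frac{\|G_n\|_2^2}{1+n}\le6\int_0^{1/2}\|P_uG\|_2^2\,\mathrm du.$$
Take $G=P_tH$ and use (4). Then (5) follows from $\int_t^\infty e^{-k\sqrt u}\,\mathrm du\le8k^{-2}e^{-k\sqrt t/2}$ with $k=\kappa\sqrt D/10$. ∎

## 5 Three levels versus sliding scales

We measure how well a design $p$ can be imitated by
$$\delta(p)=\inf_A\|1_A-p\|_*,$$
where the infimum is over monotone rules, balanced or not. This norm controls the change in the treated fraction, in the gain, and in the balance of every Lipschitz function. For the RCT and a balanced rule, it is one fourth of the Wasserstein distance between the treated and control populations.

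Given a monotone design $p$, we treat a subject when
$$T(x)>-\operatorname{logit}p(x).\tag{6}$$
This is a monotone rule, and it agrees with $p$ wherever $p$ is $0$ or $1$. Averaged over the lists it gives the tilted design $p_\kappa=\Lambda(\operatorname{logit}p+\kappa\ell)$, which satisfies $|p_\kappa-p|\le\kappa|\ell|/4$. For $\kappa\le\sqrt D/4$, equation (5) with $t=0$ and $b=1$ shows that some realization has
$$\|1_A-p_\kappa\|_*\le\frac C{\kappa\sqrt D},\qquad\text{while}\qquad\|p_\kappa-p\|_*\le\kappa.\tag{7}$$

A larger $\kappa$ mixes the two groups more finely but tilts the design more. Every monotone rule faces this conflict. Let $z=2\cdot1_A-1$, let $\partial=v^{\mathsf T}\nabla/\sqrt D$, and let $\chi$ be smooth and Lipschitz with $0\le\chi\le1$. Then
$$\|\chi z-P_t(\chi z)\|_1\le\sqrt{2t}\,\Bigl(\mathbb E|\nabla\chi|+\sqrt D\,\mathbb E\bigl(z(\ell\chi-\partial\chi)\bigr)\Bigr).\tag{8}$$
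To see this, let $z_n=P_{1/n}z$. Its partial derivatives are nonnegative, so $|\nabla z_n|\le\sum_j\partial_jz_n\le\sqrt D\,\partial z_n$. Integration by parts gives $\mathbb E(\chi\,\partial z_n)=\mathbb E(z_n(\ell\chi-\partial\chi))$. Now apply (2) with $r=1$ to $\chi z_n$ and let $n\to\infty$.

**Proposition 4.** *Every monotone design has $\delta(p)\le CD^{-1/4}$. The three-level tie-breaker with window $\tau\in(0,\infty]$ has $\delta(p)\ge c(\tau)D^{-1/4}$, where $c(\tau)>0$ depends only on $\tau$.*

*Proof.* For the upper bound take $\kappa=D^{-1/4}/4$ in (7).

In the lower bound, constants may depend on $\tau$. Let $\tau_1=\min(\tau,1)/2$ and $c_1=\Pr(|s|\le\tau_1)/2$. Take $\chi=\chi_1(s)\chi_2(\ell)$ for smooth compactly supported $\chi_1,\chi_2$ with values in $[0,1]$. Let $\chi_1$ equal $1$ on $[-\tau_1,\tau_1]$ and vanish outside $(-\tau,\tau)$. Let $\chi_2$ equal $1$ on an interval of Gaussian probability $1-c_1$. Then $\mathbb E\chi^2\ge c_1$.

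Fix a monotone rule and put $\delta=\|1_A-p\|_*$. If $f$ vanishes outside the window, then
$$|\mathbb E(zf)|=2|\mathbb E((1_A-p)f)|\le2\delta\max(\operatorname{Lip}f,\|f\|_\infty).\tag{9}$$
Since $|\partial s|\le1$ and $\partial\ell=1$ are constants, $\ell\chi-\partial\chi$ has supremum norm and Lipschitz constant at most $C$. By (9), the right side of (8) is at most $C\sqrt t\,(1+\sqrt D\delta)$. We make this at most $c_1/2$ by choosing $\sqrt t=c_2/(1+\sqrt D\delta)$ with $c_2\le1$ small.

Now take $f=\chi P_t(\chi z)$. It has $\mathbb E(zf)\ge\mathbb E\chi^2-c_1/2\ge c_1/2$, and $\operatorname{Lip}f\le C/\sqrt t$ by (2). Using (9) again gives $\delta(1+\sqrt D\delta)\ge c$. Therefore $\delta\ge cD^{-1/4}$. ∎

A sliding scale that already includes the tilt can be imitated more accurately.

**Proposition 5.** *Every design has $\delta(p)\ge m^2/(4\sqrt D)$, where $m=\mathbb E\min(p,1-p)$. The sliding scale $p=\Lambda(\ell)$ has $\delta(p)\asymp D^{-1/2}$.*

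*Proof.* We may assume $m>0$. Taking $\chi=1$ in (8) gives $\|z-P_tz\|_1\le\sqrt{2tD}$. Also $\mathbb E((1_A-p)z)=\mathbb E|1_A-p|\ge m$. With $\sqrt{2t}=m/(2\sqrt D)$ we get $\mathbb E((1_A-p)P_tz)\ge m/2$. The lower bound follows because $\sqrt{2t}\,P_tz\in\mathcal F$. For the upper bound, apply (7) to the design $\Lambda(3\ell/4)$ with $\kappa=1/4$. ∎

## 6 Polynomial regression

Owen and Varian (2020) find that the RDD deteriorates sharply in a quadratic model. Rule (6) can reproduce the information matrix of a tie-breaker for degrees $k=o(D^{1/3})$. Let $F$ be an orthonormal basis for the polynomials in $x$ of total degree at most $k\ge1$.

**Proposition 6.** *For every monotone design there is a monotone rule, not necessarily exactly balanced, whose matrix $B$ differs from that of the design by at most $C\sqrt k\,(k+\log D)/\sqrt D$ in spectral norm.*

*Proof.* We must bound $2|\mathbb E((1_A-p)f^2)|$ over polynomials $f$ of degree at most $k$ with $\|f\|_2=1$. Take $\kappa=C_1(k+\log D)/\sqrt D$ for a large constant $C_1$. If $\kappa>1/4$, the claim is trivial.

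Otherwise let $H=1_A-p_\kappa$ for rule (6). By (4), some realization has $\|P_{1/2}H\|_2\le2(3e)^{-k}/\sqrt D$. The polynomial $f^2$ has degree at most $2k$, and $\|f^2\|_2\le3^k$ by hypercontractivity. Hence
$$|\mathbb E(Hf^2)|\le\|P_{1/2}H\|_2\,e^k\|f^2\|_2\le2/\sqrt D.$$
Finally, $|\mathbb E((p_\kappa-p)f^2)|\le\kappa\|\ell f\|_2/4$, and the Hermite recurrence gives $\|\ell f\|_2\le2\sqrt{k+1}$. ∎

## 7 Cost and risk without a parametric model

Now suppose that $Y\mid x,z\sim\mathcal N(\mu_z(x),1)$ for unknown $\mu_1,\mu_{-1}\in\mathcal F$. We observe $N$ independent subjects and estimate the average effect $\mathbb E(\mu_1-\mu_{-1})$.

Let $R_{\rm all}(N,\epsilon)$ be the smallest worst case mean squared error over all estimators and all balanced designs of cost at most $\epsilon$. Let $R(N,\epsilon)$ be the same quantity when the design must be a balanced monotone rule.

**Proposition 7.** *Let $0<\epsilon\le1$ and $L=\log(e/\epsilon)$. For all $N\ge1$ and all $\Sigma$ and $\theta$ as in Section 2, $R_{\rm all}(N,\epsilon)\asymp\min\{1,1/(\epsilon N)\}$ and*
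$$c\min\Bigl\{1,\frac1{\epsilon N}+\frac1D\Bigr\}\le R(N,\epsilon)\le C\min\Bigl\{1,\frac1{\epsilon N}+\frac{L^3}D\Bigr\}.\tag{10}$$
*If $\Sigma=I$ and $s=x_1$, then*
$$\lim_{N\to\infty}R(N,\epsilon)\asymp\min\{1,L^2/d\}.\tag{11}$$

Because $\epsilon L^3<4$, we have $R\asymp R_{\rm all}$ at every cost whenever $N\le D$. At any fixed cost, $R/R_{\rm all}\to\infty$ when $N/D\to\infty$.

*Proof of the lower bounds.* Throughout we set $\mu_{-1}=0$.

First consider any design of cost at most $\epsilon$. Let $s_-=\max(-s,0)$ and $f=\min(1,s_-)$. Compare $\mu_1=hf$ with $\mu_1=-hf$, where $h^2=\min\{1,1/(\epsilon N)\}$. The Kullback–Leibler divergence is
$$2Nh^2\,\mathbb E(pf^2)\le2Nh^2\,\mathbb E(ps_-)\le Nh^2(g_0-g)\le1.$$
The two targets differ by $2h\,\mathbb Ef$. Le Cam's two point bound gives $R\ge R_{\rm all}\ge ch^2$.

Next consider a balanced monotone rule, and let $f=\min(1,\operatorname{dist}(x,A))$. The choices $\mu_1=\pm f$ produce identically distributed data, so the risk is at least $(\mathbb Ef)^2$. By (1) and the Neyman–Pearson lemma,
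$$\Pr(\operatorname{dist}(x,A)<t)\le\Pr(x+tv\in A)\le\Phi(t\sqrt D).$$
Therefore $\mathbb Ef\ge\int_0^1\Phi(-t\sqrt D)\,\mathrm dt\ge c/\sqrt D$. This completes the lower bound in (10).

For (11) we sharpen this bound on $\mathbb Ef$. By (10) we may assume that $d\ge2$ and $\epsilon\le1/400$. Write $x=(x_1,y)$ and $A_0=\{y:(-1,y)\in A\}$. Subjects with $y\in A_0$ and $-1<x_1<0$ are treated. So $g_0\epsilon\ge2(\varphi(0)-\varphi(1))\Pr(A_0)$, which gives $\Pr(A_0)\le3\epsilon$.

Let $\xi\in\mathbb R^{d-1}$ be independent of $y$, with independent positive coordinates satisfying $\Pr(\xi_j\ge u)=e^{-u^2/\omega}$ for $u\ge0$, where $0<\omega\le1$. If $\operatorname{dist}(y,A_0)<h$, then monotonicity gives
$$\Pr(y+\xi\in A_0\mid y)\ge e^{-h^2/\omega}.$$
For an independent copy $\xi'$, the likelihood ratio of $y+\xi$ with respect to $y$ has second moment
$$\mathbb Ee^{\xi^{\mathsf T}\xi'}\le\bigl(\mathbb Ee^{\xi_1^2/2}\bigr)^{2d}=(1-\omega/2)^{-2d}\le e^{2d\omega}.$$
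By Cauchy–Schwarz, $\Pr(y+\xi\in A_0)\le\sqrt{3\epsilon}\,e^{d\omega}$. Taking $h=\min\{1,L/(8\sqrt d)\}$ and $\omega=h/\sqrt d$, we find that
$$\Pr(\operatorname{dist}(y,A_0)<h)\le\sqrt{3\epsilon}\,e^{2h\sqrt d}\le\sqrt3\,(e\epsilon)^{1/4}\le\frac12.$$

If $x_1\le-2$, then any point of $A$ at distance less than $1$ from $x$ has its last $d-1$ coordinates in $A_0$. So $f\ge h$ whenever $x_1\le-2$ and $\operatorname{dist}(y,A_0)\ge h$. Thus $\mathbb Ef\ge\Phi(-2)h/2$, as required. ∎

*Proof of the upper bounds.* The estimate $0$ has risk at most $4$ under any design. The design with $p=\epsilon/2$ for $s<0$ and $p=1-\epsilon/2$ otherwise has cost $\epsilon$. Inverse probability weighting then has risk at most $12/(\epsilon N)$. This settles $R_{\rm all}$.

For monotone rules we show that
$$R(N,\epsilon)\le C\Bigl(\frac{e^{5\kappa^2}}{\epsilon N}+\frac{L^3}{\kappa^2D}\Bigr),\qquad1\le\kappa\le\sqrt L.\tag{12}$$
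Then $\kappa=1$ gives (10) and $\kappa=\sqrt L$ gives (11). Put
$$\lambda=\kappa^2+\log\frac{400}\epsilon,\qquad M=\frac{401e^{5\kappa^2}}\epsilon,\qquad\sqrt t=\frac{40\log M}{\kappa\sqrt D}.$$
Here $\log M\le11L$, so $tL\le CL^3/(\kappa^2D)$. We may assume that $L^3/(\kappa^2D)$ is below a small constant, since (12) is otherwise trivial. Then $tL\le1/2$, and $\kappa\le\sqrt D/4$ because $\kappa^2\le L^3/\kappa^2$.

Our rule treats subjects with $T>\lambda$ and gives the control to those with $T<-\lambda$. The others are treated when $s\ge s_0$, for a cutoff $s_0$ chosen below. This rule is monotone. Let
$$q_\pm=\Lambda(\pm\kappa\ell-\lambda)\qquad\text{and}\qquad W_\pm=1\{\pm T>\lambda\}/q_\pm.$$
Our estimate is $N^{-1}\sum_i(W_+(x_i)-W_-(x_i))Y_i$.

*Choosing the lists.* Let $\eta=\mathbb E((1+|s|)1\{|T|>\lambda\})$. Since $q_\pm\le e^{\pm\kappa\ell-\lambda}$,
$$\mathbb E_T\eta\le2(2+\kappa)e^{\kappa^2/2-\lambda}\le\epsilon/100.$$
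Write $q$ and $W$ for either sign. Then $\|1/q\|_8\le1+e^{\lambda+4\kappa^2}\le M$. For the conjugate exponents $r=L+1$ and $r'=1+1/L$,
$$\mathbb E_T\|W\|_{r'}^{r'}=\mathbb Eq^{-1/L}\le e^{11},\qquad\mathbb E_T\|W^2\|_{r'}^{r'}=\mathbb Eq^{-1-2/L}\le e^{11}M^{r'}.$$
Proposition 3 applies to the event $T<-\lambda$ as well, by taking complements. Using (5) with $|b|=1/q$ and (4) with $|b|=1/q^2$, our choice of $t$ gives
$$\mathbb E_T\|P_t(W-1)\|_*^2\le\frac C{\kappa^2D},\qquad\mathbb E_T\|P_t(W^2-1/q)\|_2^2\le2.$$
Counting both signs, we have bounded the means of nine nonnegative random variables. By Markov's inequality, some realization of the lists makes each of them at most ten times its bound. We fix such a realization.

*Balance and cost.* Now $\eta\le\epsilon/10$. By continuity we can choose $s_0$ to balance the rule. Then $|\Phi(s_0)-1/2|\le\eta$, and so $|s_0|\le1$. The rule differs from the RDD only where $|T|>\lambda$ or where $s$ lies between $0$ and $s_0$. Hence $g_0-g\le4\eta\le g_0\epsilon$.

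*Bias.* For $f\in\mathcal F$, Hölder's inequality and (2) give
$$\begin{aligned}|\mathbb E((W-1)f)|&=\bigl|\mathbb E(W(f-P_tf))+\mathbb E(fP_t(W-1))\bigr|\\&\le\|W\|_{r'}\sqrt{2rt}+\|P_t(W-1)\|_*\le\frac{CL^{3/2}}{\kappa\sqrt D}.\end{aligned}$$

*Variance.* We have $\mathbb EW^2\le\|W^2\|_{r'}\le CM$ and $\|P_t(W^2)\|_2\le\|1/q\|_2+C\le CM$. Using $(P_tf)^2\le P_t(f^2)$,
$$\begin{aligned}\mathbb E(W^2f^2)&\le2\,\mathbb E\bigl(W^2(f-P_tf)^2\bigr)+2\,\mathbb E\bigl(f^2P_t(W^2)\bigr)\\&\le8rt\,\|W^2\|_{r'}+2\|f\|_4^2\,\|P_t(W^2)\|_2\le CM.\end{aligned}$$
The estimate therefore has variance at most $CM/N$. Adding the squared bias gives (12). ∎

## 8 Discussion

Whether the lottery in a tie-breaker can be dropped depends on the model and on $D$. With many independent scores and a trusted linear model, the midrange gives nearly the whole tradeoff of Owen and Varian (2020). If the regression functions are only known to be Lipschitz, then at a fixed cost the best monotone rule is worth about $D$ randomized subjects, however many are enrolled.

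Correlation keeps $D$ small. With a common correlation of $1/2$ we have $D<2$ for any number of scores. By Proposition 2, every balanced monotone rule then needs more than $\pi/(\pi-1)\doteq1.47$ times as many subjects as an RCT, even in the linear model. For programs like that, our lower bounds are an argument for keeping the lottery.

Our results are for Gaussian variables with known nonnegative correlations, and we have not optimized the constants. The benchmark score is an existence proof, and we give no efficient way to compute it. The bounds in (10) differ by a factor $L^3$ in their second term, and (11) settles that term only in one case and in the limit of large $N$. We also do not know whether the range $k=o(D^{1/3})$ in Section 6 is the widest possible.

## References

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 89:1141–1177.

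Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Cordero-Erausquin, D. and Ledoux, M. (2012). Hypercontractive measures, Talagrand's inequality, and influences. In *Geometric Aspects of Functional Analysis*. Springer. arXiv:1105.4533.

de Haan, L. (1984). A spectral representation for max-stable processes. *Annals of Probability*, 12:1194–1204.

Goldberger, A. S. (1972). Selection bias in evaluating treatment effects: Some formal illustrations. Discussion paper, Institute for Research on Poverty, University of Wisconsin–Madison.

Kahn, J., Kalai, G., and Linial, N. (1988). The influence of variables on Boolean functions. In *29th Symposium on Foundations of Computer Science*, 68–80.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society, Series B*, 80:85–112.

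Keller, N., Mossel, E., and Sen, A. (2012). Geometric influences. *Annals of Probability*, 40:1135–1166.

Kluger, D. M. and Owen, A. B. (2023). Kernel regression analysis of tie-breaker designs. *Electronic Journal of Statistics*, 17. arXiv:2101.09605.

Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bulletin des Sciences Mathématiques*, 118:485–510.

Li, H. H. and Owen, A. B. (2023). A general characterization of optimal tie-breaker designs. *Annals of Statistics*, 51. arXiv:2202.12511.

Metelkina, A. and Pronzato, L. (2017). Information-regret compromise in covariate-adaptive treatment allocation. *Annals of Statistics*, 45:2046–2073.

Morrison, T. P. and Owen, A. B. (2024). Multivariate tie-breaker designs. arXiv:2202.10030.

Mossel, E. and O'Donnell, R. (2003). On the noise sensitivity of monotone functions. *Random Structures & Algorithms*, 23:333–350.

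Narita, Y. and Yata, K. (2021). Algorithm is experiment: Machine learning, market design, and policy eligibility rules. arXiv:2104.12909.

Owen, A. B. and Varian, H. (2020). Optimizing the tie-breaker regression discontinuity design. *Electronic Journal of Statistics*, 14. arXiv:1808.07563.

Papay, J. P., Willett, J. B., and Murnane, R. J. (2011). Extending the regression-discontinuity approach to multiple assignment variables. *Journal of Econometrics*, 161:203–207.

Reardon, S. F. and Robinson, J. P. (2012). Regression discontinuity designs with multiple rating-score variables. *Journal of Research on Educational Effectiveness*, 5:83–104.

Student (1938). Comparison between balanced and random arrangements of field plots. *Biometrika*, 29:363–378.

Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*, 16:243–258.
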